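\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Beating the Blackburn--Wild rate bound for $(b,k)$-hashing\\ for all $b\geq k\geq 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $(b,k)$-hash code is a subset of $\{1,\ldots,b\}^n$ in which any $k$ words take $k$ different symbols in some coordinate. For fixed $b$ and $k$ and growing $n$, the rate of such a code is at most $(\log b)/(k-1)$. This bound of Blackburn and Wild dates from the '90s, and for each $k\geq 3$ and all large $b$ it has remained the best one known.

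We prove that it is not tight for any $b\geq k\geq 3$. For $k\geq4$, a short argument gives a gain of order $1/b$ when $k$ is fixed. That argument gains nothing for $k=3$, the generalized trifference problem, which is our main case. There we show that the rate is at most $\frac12\log b-10^{-22}/(b^3\log b)$. The proof combines a bound on the low-degree Fourier weights of a nearly extremal code with a polynomial extrapolation. It also shows that, over every alphabet with at least three symbols, the corresponding classical rate bounds are not tight for frameproof codes against two or more colluders, or for separating hash families of any type of total size at least three.
\end{abstract}

\begin{IEEEkeywords}
perfect hashing, list decoding, zero-error capacity, frameproof codes
\end{IEEEkeywords}

\section{Introduction}

Fix integers $b\geq k\geq 3$ and write $[b]=\{1,\ldots,b\}$. A set $\C\subseteq[b]^n$ is a \emph{$(b,k)$-hash code} if every $k$ of its words take $k$ different symbols in at least one coordinate. The coordinates of such a code form a perfect hash family. Its words form a zero-error code with list size $k-1$ for the $b/(k-1)$ channel, whose output is an arbitrary set of $k-1$ symbols containing the input \cite{Elias}. The capacity of this problem is
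\[
R_{(b,k)}=\limsup_{n\to\infty}\frac1n\log|\C_n|,
\]
where $\C_n$ is a largest $(b,k)$-hash code of length $n$. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

Two kinds of upper bounds are known. The first goes back to Fredman and Koml\'os \cite{FK} and to K\"orner and Marton \cite{KM}, who obtained
\[
R_{(b,k)}\leq\min_{0\leq j\leq k-2}\frac{b(b-1)\cdots(b-j)}{b^{j+1}}\log\frac{b-j}{k-j-1}.
\]
For $k\geq4$ it was sharpened in \cite{Arikan,DGR,GR,CD}, and then by Della Fiore, Costa and Dalai \cite{DCD,DCDj}. These are the best available bounds when $b$ is close to $k$. For larger alphabets they are overtaken by the pigeonhole bound of Blackburn and Wild \cite{BW} (see also \cite{BBDK}),
\begin{equation}\label{eq:BW}
R_{(b,k)}\leq\frac{\log b}{k-1}.
\end{equation}
Table \ref{tab:bounds} shows that this already happens for some of the pairs treated in \cite{DCD,DCDj}. Della Fiore and Dalai \cite{DD} improved \eqref{eq:BW} for linear codes, and they noted that for general codes no improvement was known when $b$ is sufficiently larger than $k$.

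The case $k=3$ is outside the scope of the refinements in \cite{DCD,DCDj}. For $b=3$ it is the trifference problem, where the bound $\log(3/2)$ has only just been shown not to be tight \cite{Trif}. Discarding one random symbol in each coordinate gives $R_{(4,3)}\leq\log(4/3)+R_{(3,3)}$, so that result also implies $R_{(4,3)}<1$. For every $b\geq5$, to our knowledge, the best bound has remained $\frac12\log b$. The construction in \cite{Match} comes within $\frac12\log e$ of it.

In this paper we show that \eqref{eq:BW} is strict for all $b\geq k\geq3$. Our main result is that, for every $b\geq 3$,
\begin{equation}\label{eq:main}
R_{(b,3)}\leq\frac12\log b-\frac{10^{-22}}{b^3\log b}.
\end{equation}
The constant is not optimized and has no numerical value. The content of \eqref{eq:main} is that the size of a code falls short of $b^{n/2}$ by a factor exponential in $n$, for each of these alphabets. For $k\geq4$ a much simpler argument gives a larger gain, some values of which appear in Table \ref{tab:bounds}. For $b$ close to $k$ the earlier bounds remain better than ours.

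\begin{table}[ht!]
\def\arraystretch{1.15}
\caption{Upper bounds on $R_{(b,k)}$, rounded up.}
\label{tab:bounds}
\centering
\begin{tabular}{cccc}
$(b,k)$ & Theorem \ref{thm:large} & Bound \eqref{eq:BW} & Best value in \cite{DCDj}\\
\hline
$(7,4)$ & \textbf{0.9275} & 0.9358 & 0.9438\\
$(12,6)$ & \textbf{0.7117} & 0.7170 & 0.7285\\
$(13,6)$ & \textbf{0.7352} & 0.7401 & 0.8123\\
$(14,6)$ & \textbf{0.7569} & 0.7615 & 0.8898\\
\hline
\end{tabular}
\end{table}

Both results use only the weaker frameproof property. They therefore also improve, for $b\geq3$, the rate bound $(\log b)/w$ for $w$-frameproof codes with $w\geq2$ \cite{Blackburn}, and the rate bound $(\log b)/(u-1)$ for separating hash families of total size $u\geq3$ \cite{BESZ}.

Several ingredients have a history. Counting own sets is the method of \cite{EFF,DR} for cover-free families, and our argument for $k\geq4$ is in the spirit of the recursion of D'yachkov and Rykov \cite{DR}. The kernel in Section \ref{sec:weights} is a simple instance of the linear programming method \cite{MRRW,Aaltonen}. The proof for trifferent codes in \cite{Trif} starts from two-sided estimates on sums over pairs of words in a code of extremal rate, and ends by isolating one coefficient of a polynomial. Our overall plan for \eqref{eq:main} is indebted to it, although none of its results is used.

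Section \ref{sec:method} recalls the method behind \eqref{eq:BW}, settles the case $k\geq4$, explains why $k=3$ is borderline and states the main theorem. Section \ref{sec:weights} bounds the low-degree weights of a nearly extremal code. Section \ref{sec:extra} derives a contradiction from that bound.

\section{Structure of the General Method}\label{sec:method}

For $A\subseteq[n]$, let $x_A$ be the restriction of a word $x$ to $A$. The \emph{$A$-class} of $x\in\C$ consists of the codewords that agree with $x$ on $A$. We call $A$ an \emph{own set} of $x$ if this class is $\{x\}$. Supersets of own sets are own sets.

A code is \emph{$w$-frameproof} if, for every codeword $x$ and every covering $[n]=A_1\cup\cdots\cup A_w$, some $A_j$ is an own set of $x$. Equivalently, no $w$ or fewer other codewords match $x$, between them, in all coordinates. Let $F_{(b,w)}$ be the largest asymptotic rate of such codes, defined in the same way as $R_{(b,k)}$. A $(b,k)$-hash code with at least $k$ words is $(k-1)$-frameproof, so
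\[
R_{(b,k)}\leq F_{(b,k-1)}.
\]

\begin{lemma}\label{lem:own}
In any code, at most $\sum_{i\leq d}\binom{|U|}{i}(b-1)^i$ codewords have an own set of size at most $d$ contained in a given $U\subseteq[n]$.
\end{lemma}
\begin{IEEEproof}
To each such $x$, with own set $A$, associate the function $v\mapsto\one[v_A=x_A]$. It equals $1$ at $x$ and $0$ at all other codewords, so these functions are linearly independent. They lie in the span of the products $\prod_{i\in S}\one[v_i=a_i]$ with $S\subseteq U$, $|S|\leq d$ and all $a_i\neq b$.
\end{IEEEproof}

Split $[n]$ into $w$ nearly equal blocks and apply the lemma to each, with $d=|U|$. This gives $|\C|\leq wb^{\lceil n/w\rceil}$, and hence \eqref{eq:BW}.

The argument ignores that a word chosen to agree with $x$ on one block also agrees with it on about a fraction $1/b$ of the other coordinates. To use this surplus, put
\[
H_b(\rho)=\rho\log(b-1)-\rho\log\rho-(1-\rho)\log(1-\rho).
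\]
For $d\leq\rho|U|$ and $\rho\leq1-1/b$, the sum in Lemma \ref{lem:own} is at most $2^{|U|H_b(\rho)}$. Moreover $H_b(\rho)<\log b$ when $\rho<1-1/b$.

\begin{teo}\label{thm:large}
For $b\geq3$ and $w\geq3$,
\[
F_{(b,w)}\leq\left(\frac{2}{\log b}+\frac{w-2}{H_b\big((1-1/b)^2\big)}\right)^{-1}<\frac{\log b}{w}.
\]
For $b\geq k\geq4$, the same bound with $w=k-1$ holds for $R_{(b,k)}$.
\end{teo}
\begin{IEEEproof}
Put $\rho=(1-1/b)^2$ and $R=F_{(b,w)}$, which we may assume positive. Consider $w$-frameproof codes with $|\C|=2^{Rn+o(n)}$, and fix $0<R'<R$. Choose disjoint sets $A_1,A_2$ of size $\lfloor R'n/\log b\rfloor$, and let $U$ be the rest of $[n]$. Since $R\leq(\log b)/w$, we have $|U|\geq n/3$.

Draw $x$ uniformly from $\C$. Then draw $y_1$ and $y_2$ independently and uniformly from its $A_1$-class and its $A_2$-class. The probability that $y_h=x$ is at most $b^{|A_h|}/|\C|$, which is exponentially small. Let $V$ be the set of coordinates in $U$ where both $y_1$ and $y_2$ differ from $x$.

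Fix $i\in U$, and let $\pi_h$ be the fraction of the $A_h$-class of $x$ that has the symbol $x_i$ in coordinate $i$. Then
\[
\Pr[i\in V]=\E[(1-\pi_1)(1-\pi_2)]\leq\max_h\E[(1-\pi_h)^2].
\]
The last expectation is an average of sums $\sum_a p_a(1-p_a)^2$ over probability vectors $(p_a)_{a\in[b]}$. The function $z(1-z)^2$ differs from its tangent at $1/b$ by $(z-1/b)^2(z-2+2/b)$, which is nonpositive on $[0,1]$. Each such sum is therefore at most $\rho$, and $\E|V|\leq\rho|U|$.

By Markov's inequality, $|V|\leq\rho|U|+1$ with probability at least $1/(n+1)$. So for large $n$, at least $|\C|/(2n+2)$ codewords $x$ admit $y_1,y_2\neq x$ for which $V$ is this small. Fix one such $V$ for each of them, and fix a small $\epsilon>0$. Considering a random partition, we find a partition of $U$ into nearly equal parts $U_1,\ldots,U_{w-2}$ such that, for at least half of these codewords, $|V\cap U_j|\leq(\rho+\epsilon)|U_j|$ for all $j$.

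The sets on which $x$ agrees with $y_1$ and with $y_2$ are not own sets of $x$. Together with the sets $V\cap U_j$ they cover $[n]$, so some $V\cap U_j$ is an own set. Lemma \ref{lem:own} now gives
\[
R\leq\frac{1-2R'/\log b}{w-2}\,H_b(\rho+\epsilon).
\]
Let $\epsilon\to0$ and $R'\to R$, and solve for $R$.
\end{IEEEproof}

For $w=2$ only one word contributes a surplus. The own sets then have relative size $1-1/b$, and $H_b(1-1/b)=\log b$, so nothing is gained. For a fixed block $U$ the obstruction is real. Among all words with a given balanced composition on $U$, each is determined by its entries different from $b$, and there are $b^{|U|-o(|U|)}$ such words. We therefore have to use the fact that the block can be chosen anywhere.

\begin{teo}\label{thm:main}
For every $b\geq3$,
\[
R_{(b,3)}\leq F_{(b,2)}\leq r_b:=\frac12\log b-\frac{10^{-22}}{b^3\log b}.
\]
\end{teo}

Theorems \ref{thm:large} and \ref{thm:main} together show that \eqref{eq:BW} is strict for all $b\geq k\geq3$. Before proving Theorem \ref{thm:main} we record a further consequence. A code is \emph{separating of type $\{w_1,\ldots,w_r\}$}, where $r\geq2$, if any disjoint sets of $w_1,\ldots,w_r$ codewords have a coordinate in which no symbol is used by two different sets.

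\begin{cor}
Let $b\geq3$ and $u=w_1+\cdots+w_r\geq3$. Separating codes of this type over $[b]$ have asymptotic rate at most
\[
R^*=\left(\frac1{r_b}+\frac{u-3}{\log b}\right)^{-1}<\frac{\log b}{u-1}.
\]
\end{cor}
\begin{IEEEproof}
By merging sets and relabelling, we may assume that $r=2$ and $w_2\geq2$. Suppose that the rate tends to $R>R^*$ along some sequence of codes. Choose $u-3$ disjoint blocks of size $\lfloor R^*n/\log b\rfloor$, and let $U$ be the rest of $[n]$. Let $\C'$ consist of the codewords whose class on each block has at least $u$ members. For large $n$ we have $|\C'|\geq|\C|/2$.

Suppose that distinct $x,y,z\in\C'$ satisfy $x_i\in\{y_i,z_i\}$ for all $i\in U$. Start from the sets $\{x\}$ and $\{y,z\}$. For each of $w_1-1$ blocks, add to the first set a new word from the class of $y$. For each of the other $w_2-2$ blocks, add to the second set a new word from the class of $x$. The resulting sets are not separated, a contradiction.

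Hence restriction to $U$ is at most two-to-one on $\C'$, and its image is $2$-frameproof. Theorem \ref{thm:main} gives $R\leq r_b(1-(u-3)R^*/\log b)=R^*$, contrary to our assumption.
\end{IEEEproof}

The idea for Theorem \ref{thm:main} is the following. Suppose that $\C$ has nearly $b^{n/2}$ words. For most codewords $x$ and most sets $B$ of size slightly above $n/2$, the set $B$ remains an own set of $x$ after we remove any of about $|B|/b$ special coordinates. As they are removed, the density of the code at the pattern of $x$ drops exponentially. We show that the high-degree part of this density is negligible, so its low-degree part must drop too. But the low-degree part starts at a value close to $1$ or larger, and it varies too slowly with the number of removed coordinates to fall so fast.

\section{Bounding the Low-Degree Weights}\label{sec:weights}

Fix $b\geq3$ and put
\[
\eta=\frac{10^{-22}}{b^3\ln b}.
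\]
Since $2(\ln2)^2<1$, we have $r_b>\frac12\log b-\frac\eta2\log e$. If Theorem \ref{thm:main} fails, then for infinitely many $n$ there is a $2$-frameproof code $\C\subseteq[b]^n$ with exactly
\[
N=\lceil b^{n/2}e^{-\eta n/2}\rceil
\]
words. From now on $\C$ is such a code and $n$ is sufficiently large. We write $X\lesssim Y$ if $X\leq e^{o(n)}Y$, where the $o(n)$ depends only on $b$ and $n$. Put
\[
m=\lfloor\log_bN\rfloor,\qquad K=\frac{bn\cdot b^n}{N^2},
\]
so that $0.49n\leq m\leq n/2$ and $K\lesssim e^{\eta n}$.

\textbf{Pairs of codewords.} We first show that the agreements between distinct codewords are not much more frequent than those between random words.

\begin{lemma}\label{lem:pairs}
For every $A\subseteq[n]$, the number $P(A)$ of ordered pairs of distinct codewords that agree on $A$ is at most $bn\cdot b^{n-|A|}$.
\end{lemma}
\begin{IEEEproof}
If the $A$-class of $x$ has at least two members, then $[n]\setminus A$ is an own set of $x$. So these classes contain at most $b^{n-|A|}$ words in total. A further coordinate $i\notin A$ splits a class of size $M\geq2$ into parts of sizes $M_1,\ldots,M_b$. By Cauchy--Schwarz,
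\[
M(M-1)\leq b\sum_aM_a(M_a-1)+(b-1)M.
\]
Thus $P(A)\leq bP(A\cup\{i\})+(b-1)b^{n-|A|}$. Since $P([n])=0$, induction gives $P(A)\leq(b-1)(n-|A|)b^{n-|A|}$.
\end{IEEEproof}

For independent uniform $x,y\in\C$, the lemma says that
\begin{equation}\label{eq:pairs}
\Pr[x\neq y,\ x_A=y_A]\leq Kb^{-|A|}.
\end{equation}
Let $\beta_n(a)=\binom nab^{-a}(1-1/b)^{n-a}$.

\begin{lemma}\label{lem:dist}
For $a\geq(n+1)/b$, the probability that $x\neq y$ and that $x,y$ agree in exactly $a$ coordinates is at most $(n+1)K\beta_n(a)$.
\end{lemma}
\begin{IEEEproof}
Call this probability $p_a$. For $0\leq s\leq a$, summing \eqref{eq:pairs} over all $A$ of size $s$ gives
\[
\binom asp_a\leq K\binom nsb^{-s}=K\binom as\frac{\beta_n(a)}{\beta_{n-s}(a-s)}.
\]
The integer $a-s-\lfloor(n-s+1)/b\rfloor$ is nonnegative at $s=0$ and nonpositive at $s=a$, and it changes by at most one at each step. Choose $s$ where it vanishes. Then $a-s$ is a mode of $\beta_{n-s}$, so $\beta_{n-s}(a-s)\geq1/(n+1)$.
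\end{IEEEproof}

\textbf{The weights.} Inner products and norms of functions on $[b]^n$ are taken with respect to the uniform distribution. Define
\[
\chi_i(v,z)=b\,\one[v_i=z_i]-1,\qquad\chi_S=\prod_{i\in S}\chi_i,\qquad f^S(v)=\frac1N\sum_{z\in\C}\chi_S(v,z).
\]
The function $f^S$ depends only on the coordinates in $S$. We have $f^\emptyset=1$ and $|f^S|\leq b^{|S|}$. The inner product of $\chi_S(\cdot,z)$ and $\chi_{S'}(\cdot,z')$ equals $\chi_S(z,z')$ if $S=S'$, and $0$ otherwise. So the $f^S$ are orthogonal, and
\begin{equation}\label{eq:norm}
\|f^S\|^2=\E_{x,y\in\C}\,\chi_S(x,y)=\E_{x\in\C}f^S(x).
\end{equation}
The density of the code on a set $A$ is
\[
f_A(v)=\sum_{S\subseteq A}f^S(v)=\frac{b^{|A|}}N\,|\{z\in\C:z_A=v_A\}|.
\]
We write $f_A^{\leq d}$ and $f_A^{>d}$ for the parts of this sum with $|S|\leq d$ and $|S|>d$. Let $\omega_j$ be the average of $\|f^S\|^2$ over all sets $S$ of size $j$. For a uniformly random set $A$ of size $s$, the terms of degree $j$ contribute $\binom sj\omega_j$ to $\E\|f_A\|^2$.

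\begin{prop}\label{prop:weights}
We have
\begin{align}
\sum_j\binom mj\omega_j&\lesssim e^{\eta n},\label{eq:total}\\
\binom mj\omega_j&\lesssim e^{\eta n-j/(200b)}\qquad\text{for }0\leq j\leq n/50.\label{eq:decay}
\end{align}
\end{prop}
\begin{IEEEproof}
If $|A|=m$, then \eqref{eq:pairs} gives $\|f_A\|^2=b^m\Pr[x_A=y_A]\leq1+K$. Averaging over $A$ proves \eqref{eq:total}.

For \eqref{eq:decay} we use a kernel whose value on the diagonal is no larger than that of $b^m\one[x_A=y_A]$, but which puts more weight on low degrees. Let $I$ be a block of $400(b-1)$ coordinates. Put $\sigma=20(b-1)$, so that $\sigma^2=|I|(b-1)$, and $\Lambda=\sum_{i\in I}\chi_i$. Using $\chi_i^2=b-1+(b-2)\chi_i$, we get
\[
h_I:=\frac{(\sigma+\Lambda)^2}{2\sigma^2}
=1+\left(\frac1\sigma+\frac{b-2}{2\sigma^2}\right)\sum_{i\in I}\chi_i+\frac1{\sigma^2}\sum_{\{i,i'\}\subseteq I}\chi_i\chi_{i'}.
\]
Thus $h_I\geq0$, all its coefficients are nonnegative, and those of degree one sum to at least $|I|/\sigma=20$. On the diagonal $x=y$ its value is $(1+\sigma)^2/2\leq200b^2\leq b^7$.

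Put $g=\lfloor n/(1000b)\rfloor$. Choose $g$ disjoint blocks $I$ and a set $A$, disjoint from them, of size $m-7g\geq0.48n$. This is possible because the blocks occupy at most $0.4n$ coordinates. Define
\[
h=\prod_{i\in A}(1+\chi_i)\prod_Ih_I,
\]
and let $\bar h$ be the average of $h$ over all permutations of the coordinates.

The kernel $\bar h(x,y)$ is nonnegative and depends only on the number $a$ of agreements between $x$ and $y$. It vanishes unless $a\geq0.48n>(n+1)/b$. Its mean under $\beta_n$ is $1$, and its diagonal value is at most $b^m\leq N$. By Lemma \ref{lem:dist},
\[
\E_{x,y\in\C}\,\bar h(x,y)\leq1+(n+1)K.
\]
On the other hand, $h$ is a nonnegative combination of the $\chi_S$. Its coefficients of degree $j$ sum to at least the coefficient $Q_j$ of $z^j$ in
\[
Q(z)=(1+z)^{m-7g}(1+20z)^g.
\]
By \eqref{eq:norm}, it follows that $Q_j\omega_j\lesssim e^{\eta n}$ for every $j$.

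It remains to compare $Q_j$ with $\binom mj$ for $1\leq j\leq n/50$. Choose $z>0$ such that
\[
(m-7g)\frac z{1+z}+g\frac{20z}{1+20z}=j.
\]
Then $z/(1+z)\leq1/24$ and $j\leq z(m+13g)$, so $j/n\leq z\leq1/20$. The numbers $Q_iz^i/Q(z)$ form the distribution of a sum of at most $n$ independent Bernoulli variables, with mean $j$. When such a sum has an integer mean, that integer is a most likely value \cite{Darroch}. Hence $Q_jz^j\geq Q(z)/(n+1)$. Also $\binom mjz^j\leq(1+z)^m$, and $1+20z\geq2^{20z}\geq e^{13z}$. Therefore
\[
\frac{Q_j}{\binom mj}\geq\frac1{n+1}\left(\frac{1+20z}{(1+z)^7}\right)^g\geq\frac{e^{6gj/n}}{n+1}\geq\frac{e^{j/(200b)}}{n+1},
\]
which proves \eqref{eq:decay}.
\end{IEEEproof}

\section{The Extrapolation}\label{sec:extra}

We use the parameters
\[
\zeta=\frac{10^{-19}}{b^2\ln b},\qquad\theta=\frac{10^{-17}}{b^2},\qquad p=\left\lfloor\frac{10^{-16}n}{b^2}\right\rfloor,\qquad s_0=10^4p,\qquad D=\left\lfloor\frac{10^{-11}n}{b}\right\rfloor.
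\]
Let $L$ be the least integer with $b^{n-L}\leq Ne^{-\theta n}$. Since $\eta<\theta$ and $\ln b>1$, we have
\begin{equation}\label{eq:L}
b^L/N\leq e^{2\theta n},\qquad n/2\leq L\leq m+2\theta n.
\end{equation}
For $j\leq n/50$, this gives $\binom Lj/\binom mj\leq\exp(j(L-m)/(m-j))\leq e^{5\theta j}$. So \eqref{eq:decay} yields
\begin{equation}\label{eq:decayL}
\binom Lj\omega_j\lesssim e^{\eta n-j/(400b)}\qquad\text{for }0\leq j\leq n/50.
\end{equation}

\textbf{Removable coordinates.} Put $t=\lfloor L/b\rfloor-1$. Then $t\geq n/(3b)$, so $D/t\leq10^{-10}$ and $2s_0\leq t$.

Let $B$ be a set of size $L$. Call a codeword $x$ \emph{good} for $B$ if some other codeword agrees with $x$ on all of $[n]\setminus B$ and on at least $t$ coordinates of $B$. Otherwise call it \emph{bad}. By Plotkin's averaging argument, among any $n$ words there are two that agree on at least
\[
L\,\frac{n/b-1}{n-1}\geq\frac Lb-1\geq t
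\]
coordinates of $B$. Each $([n]\setminus B)$-class therefore contains fewer than $n$ bad words, and the number of bad words is at most
\begin{equation}\label{eq:bad}
nb^{n-L}\leq nNe^{-\theta n}.
\end{equation}
For each good $x$, fix another codeword as above and a set $E(x,B)\subseteq B$ of exactly $t$ coordinates on which the two agree. Since $\C$ is $2$-frameproof,
\begin{equation}\label{eq:own}
B\setminus T\text{ is an own set of }x\text{ for every }T\subseteq E(x,B).
\end{equation}

For $0\leq s\leq t$, consider the following experiment. Draw $B$ of size $L$ and $x\in\C$ uniformly and independently. If $x$ is good for $B$, draw a uniformly random subset $T$ of $E(x,B)$ of size $s$. We write $\E_s$ for the expectation in this experiment, with the integrand set to zero when $x$ is bad. Define
\[
\phi(s)=\E_s\big[f_{B\setminus T}^{\leq D}(x)\big].
\]
The sets $E(x,B)$ may depend on $x$ in an arbitrary way. The next lemma bounds the cost of this dependence.

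\begin{lemma}\label{lem:change}
For each pair $T\subseteq B$ with $|B|=L$ and $|T|=s$, let $G_{B,T}$ be a real function that depends only on the coordinates in $B$. Then
\[
\big(\E_s[G_{B,T}(x)]\big)^2\leq\frac{\binom Ls}{\binom ts}\cdot\frac{b^L}N\,\avg_{B,T}\|G_{B,T}\|^2,
\]
where the average is uniform over all such pairs. If each $G_{B,T}$ depends only on the coordinates in $B\setminus T$, then $b^L$ can be replaced by $b^{L-s}$.
\end{lemma}
\begin{IEEEproof}
By Cauchy--Schwarz, the left side is at most
\[
\avg_B\frac1{N\binom ts}\sum_{T\subseteq B,\ |T|=s}\ \sum_xG_{B,T}(x)^2,
\]
where $x$ runs over the good words with $T\subseteq E(x,B)$. By \eqref{eq:own}, these words have distinct restrictions to $B\setminus T$. So the inner sum is at most $b^L\|G_{B,T}\|^2$, and at most $b^{L-s}\|G_{B,T}\|^2$ in the second case.
\end{IEEEproof}

\textbf{Three properties of $\phi$.} We show that $\phi$ is large at $0$, is exponentially small near $s_0$, and has small finite differences.

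\begin{prop}\label{prop:zero}
We have $\phi(0)\geq1-o(1)$.
\end{prop}
\begin{IEEEproof}
If the bad words were included, then by \eqref{eq:norm} the expectation would be $\sum_{j\leq D}\binom Lj\omega_j\geq\omega_0=1$. It suffices to show that they contribute $o(1)$. Write $f_B^{\leq D}=f_B^{\leq\zeta n}+G_B$.

The first part satisfies
\[
|f_B^{\leq\zeta n}|\leq\sum_{j\leq\zeta n}\binom njb^j\leq(eb/\zeta)^{\zeta n}\leq e^{\theta n/2},
\]
because $\ln(eb/\zeta)\leq50\ln b$. By \eqref{eq:bad}, its contribution is at most $ne^{-\theta n/2}$ in absolute value.

For the second part, let $\psi_B(v)$ be $b^L/N$ times the number of bad words that agree with $v$ on $B$. The contribution of $G_B$ is $\avg_B\langle\psi_B,G_B\rangle$. By \eqref{eq:bad} and Lemma \ref{lem:pairs},
\[
\|\psi_B\|^2\leq\frac{b^L}{N^2}\big(nb^{n-L}+P(B)\big)\leq2K.
\]
By Cauchy--Schwarz and \eqref{eq:decayL}, the square of the contribution is at most
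\[
2K\sum_{\zeta n<j\leq D}\binom Lj\omega_j\lesssim e^{2\eta n-\zeta n/(400b)}=e^{-\eta n/2}.
\]
\end{IEEEproof}

\begin{prop}\label{prop:small}
For every integer $s$ with $s_0\leq s\leq2s_0$, we have $|\phi(s)|\leq e^{-s_0/200}$.
\end{prop}
\begin{IEEEproof}
Note that $\theta n\leq10^{-4}s_0$. By \eqref{eq:own} and \eqref{eq:L},
\begin{equation}\label{eq:exact}
0\leq\E_s[f_{B\setminus T}(x)]\leq b^{L-s}/N\leq e^{2\theta n-s_0}.
\end{equation}
It remains to bound the high-degree part. The second form of Lemma \ref{lem:change} gives
\begin{equation}\label{eq:high}
\big(\E_s[f_{B\setminus T}^{>D}(x)]\big)^2\leq\frac{\binom Ls}{b^s\binom ts}\,e^{2\theta n}\sum_{j>D}\binom{L-s}j\omega_j.
\end{equation}
Since $t-s\geq(1-10^{-4})L/b$, the first factor is at most $(1-10^{-4})^{-2s_0}\leq e^{s_0/1000}$. This is where the surplus of $L/b$ agreements is used.

We split the sum in \eqref{eq:high} at $n/50$. Since $D/(400b)\geq s_0/50$, estimate \eqref{eq:decayL} shows that the terms with $D<j\leq n/50$ sum to $\lesssim e^{\eta n-s_0/50}$. For $n/50<j\leq L-s$, we use $L-s\leq m-s_0/2$ and $m\leq n/2$ to get
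\[
\binom{L-s}j\leq\Big(1-\frac{s_0}{2m}\Big)^j\binom mj\leq e^{-s_0/50}\binom mj.
\]
By \eqref{eq:total}, these terms also sum to $\lesssim e^{\eta n-s_0/50}$.

The right side of \eqref{eq:high} is thus $\lesssim\exp(s_0/1000+3\theta n-s_0/50)\leq e^{-s_0/60}$. Taking square roots and combining with \eqref{eq:exact} proves the claim.
\end{IEEEproof}

\begin{prop}\label{prop:smooth}
There are real numbers $d_0,\ldots,d_D$ with $|d_u|\leq e^{2\theta n}10^{-5u}$ such that
\begin{equation}\label{eq:newton}
\phi(s)=\sum_{u=0}^D(-1)^u\binom sud_u\qquad\text{for }0\leq s\leq t.
\end{equation}
\end{prop}
\begin{IEEEproof}
For $U\subseteq B$, let $G_{B,U}$ be the sum of the $f^S$ over all $S$ with $U\subseteq S\subseteq B$ and $|S|\leq D$. It is zero when $|U|>D$. By inclusion--exclusion,
\[
f_{B\setminus T}^{\leq D}=\sum_{U\subseteq T}(-1)^{|U|}G_{B,U}.
\]
A random $u$-subset of a random $s$-subset of $E(x,B)$ is a uniformly random $u$-subset of $E(x,B)$. So \eqref{eq:newton} holds with $d_u=\E_u[G_{B,T}(x)]$.

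By orthogonality, for $|U|=u$,
\[
\avg_{B,U}\|G_{B,U}\|^2=\sum_{j\leq D}\binom Lj\omega_j\,\frac{\binom ju}{\binom Lu}.
\]
The first form of Lemma \ref{lem:change}, with $\binom ju/\binom tu\leq(D/t)^u$, now gives
\[
d_u^2\leq e^{2\theta n}\,10^{-10u}\sum_{j\leq D}\binom Lj\omega_j.
\]
By \eqref{eq:decayL}, the last sum is at most $e^{2\theta n}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Regard $\phi$ as the polynomial in \eqref{eq:newton}, and let $\Delta$ be the forward difference operator. Put $\kappa=p/s_0=10^{-4}$ and $\delta=\kappa/10$. Newton's formula at the point $s_0$ reads
\begin{equation}\label{eq:back}
\phi(0)=\sum_{u\geq0}(-1)^u\binom{s_0+u-1}u\Delta^u\phi(s_0).
\end{equation}
For $u\leq p$, Proposition \ref{prop:small} gives
\[
|\Delta^u\phi(s_0)|\leq2^ue^{-s_0/200}\leq\kappa^u(2/\kappa)^pe^{-50p}.
\]
For $u>p$, we use $\Delta^u\phi(s_0)=\sum_i\binom{s_0}i(-1)^{u+i}d_{u+i}$, where $d_j=0$ for $j>D$. Proposition \ref{prop:smooth} gives
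\[
|\Delta^u\phi(s_0)|\leq e^{2\theta n}\delta^u(1+\delta)^{s_0}\leq\kappa^ue^{2\theta n}10^{-p}e^{p/10}.
\]
Finally,
\[
\sum_{u\geq0}\binom{s_0+u-1}u\kappa^u=(1-\kappa)^{-s_0}\leq4^p.
\]
Substituting these estimates in \eqref{eq:back}, we obtain
\[
|\phi(0)|\leq\big(8\cdot10^4e^{-50}\big)^p+e^{2\theta n}2^{-p}.
\]
Since $p=10\theta n-O(1)$, the right side tends to $0$. This contradicts Proposition \ref{prop:zero}.
\end{IEEEproof}

\begin{rem}
For frameproof codes the gain has to vanish polynomially in $b$. Indeed, a code of relative distance greater than $1/2$ is $2$-frameproof. When $b$ is the square of a prime power, algebraic geometry codes \cite{TVZ} therefore give
\[
F_{(b,2)}\geq\left(\frac12-\frac1{\sqrt b-1}\right)\log b.
\]
Along these alphabets, Theorem \ref{thm:main} places the gap $\frac12\log b-F_{(b,2)}$ between $b^{-3-o(1)}$ and $b^{-1/2+o(1)}$. We do not know whether the gap $\frac12\log b-R_{(b,3)}$ for hash codes stays bounded away from zero as $b$ grows. A proof that it does would have to use more than the frameproof property.
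\end{rem}

\end{document}
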